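# Learning Decision Policies with a Binary Instrument: Exact Rates without a Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) methods for offline policy learning often assume that the instrument is *independent* of the hidden confounder, use only the resulting conditional mean equation, and take the $N^{-1/2}$ suboptimality of unconfounded data as the rate to match. We ask what independence itself can certify when a binary instrument must distinguish $K$ actions. Under a necessary relevance condition, at most $(K-1)!$ reward functions fit the data, and this number is attained for every first stage. For any confounding, suboptimality can be certified to within $O(N^{-1/(2\kappa)})$ of the limit set by identification, where $\kappa\le 1+\binom{K-1}{2}$. This rate is optimal in smooth, point-identified models. When the data happen to be unconfounded, we compute $\kappa$ exactly. Form a walk whose steps are the instrument's effects on the $K$ action probabilities. Then $\kappa$ is one plus the largest number of times that the walk changes sign, over all orderings of its steps. For $K\ge3$, unconfounded data therefore certify no better than $N^{-1/4}$, although arbitrarily weak confounding can restore $N^{-1/2}$.

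## 1 Introduction

Many experiments have two arms, while the decisions they inform have more than two options. Suppose that a service offers five subscription plans and has randomised its customers between two page layouts. The layout changes which plans are chosen. Unobserved customer traits affect both the choice of plan and later spending. The service wants to select the best plan, together with a bound on how much it may lose by that selection.

This is an instance of the *offline IV bandit* studied by Shao et al. [2024]. Their model has additive noise, an instrument independent of that noise, and an action distribution that varies with the instrument. They describe these conditions as minimal for identification, and compare their suboptimality bound with the $N^{-1/2}$ rate for unconfounded data. Their algorithm, DML-IV, uses independence only through a conditional mean equation, and its analysis adds a non-singularity assumption. In our example, that equation is one linear constraint on four unknown contrasts.

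Independence constrains the whole distribution of the residual, so the model contains more information than the algorithm uses. This suggests a question about the benchmark itself. *If the learner trusts only the IV assumptions, what suboptimality can it certify, and does it recover $N^{-1/2}$ when the data are in fact unconfounded?*

We answer this for a binary instrument and finitely many actions. Unconfounded data turn out to be a singular case. The reason is that independence distinguishes actions through the different noise distributions that accompany them. Without confounding these distributions coincide, and an error in the reward function may be visible only in high moments.

**Novel Contributions.**

- We show that the largest identified set has exactly $(K-1)!$ elements, for every strictly relevant first stage (Theorem 3.1).
- We give matching upper and lower bounds of order $N^{-1/(2\kappa)}$ on certifiable suboptimality (Theorems 3.3 and 3.4).
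- We find a combinatorial formula for $\kappa$ on unconfounded data (Theorem 3.5).
- We prove $\kappa\le1+\binom{K-1}{2}$ under arbitrary confounding, with no moment or smoothness conditions. This bound is attained for $K\le4$ (Theorem 3.6).

### 1.1 Related Works

**Independent Instruments.** Estimation from independence restrictions is studied by Brown and Wegkamp [2002], Dunker et al. [2014] and Poirier [2017]. The closest work is Loh [2019], who considers our model and introduces our relevance condition. Given $K$ moments, Loh bounds the identified set by $K!$ using Bézout's theorem. Loh also constructs examples with two solutions, proves generic point identification, and obtains the $N^{-1/2}$ rate when a Jacobian is invertible. That condition fails on unconfounded data when $K\ge3$. Saengkyongam et al. [2022] minimise a kernel measure of dependence, prove consistency, and propose confidence sets by test inversion. Our algorithm is an instance of their proposal. Our contribution is to determine its rate without a rank condition and to show that this rate is optimal.

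**Singular Estimation.** Singular Jacobians and information matrices are known to slow estimation [Sargan, 1983; Rotnitzky et al., 2000]. In finite mixtures, rates are governed by moment matching and by the solvability of polynomial systems [Ho and Nguyen, 2016; Heinrich and Kahn, 2018]. Counting sign changes is a standard tool there; see Zhang and Zhang [2026] for a recent use. In our problem the weights are signed and are fixed by the first stage. The exponent depends on their magnitudes as well as their signs.

**Offline IV Bandit.** Pu and Zhang [2021] and Hruza et al. [2026] learn policies from partial identification bounds. Lin and Syrgkanis [2026] obtain local policy improvements when the conditional mean equation has many solutions. We study the globally best action under full independence.

## 2 Preliminaries

### 2.1 Notation

Write $[K]=\{1,\dots,K\}$, with $K\ge2$. Adding a constant to all rewards does not affect decisions, so reward vectors lie in $\mathcal H=\{h\in\mathbb R^K:h_K=0\}$. We give this space the norm $\|h\|=\max_a h_a-\min_a h_a$. The measure $\gamma$ is the standard Gaussian on $\mathbb R$, and $\|\cdot\|_\gamma$ is its $L^2$ norm. Hellinger distance is $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The order of vanishing of a power series at zero is denoted by $\operatorname{ord}$.

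### 2.2 IV Setting

We observe $N$ independent copies of $(Z,A,R)$, where $Z\in\{0,1\}$ is non-degenerate, $A\in[K]$, and

$$R=h_0(A)+\epsilon,\qquad \epsilon\perp Z,\qquad h_0\in\mathcal H .$$

The law $Q$ of $(Z,A,\epsilon)$ is the *design*. A pair $(Q,h_0)$ is a *model*, with observable law $P_{Q,h_0}$. The dependence between $A$ and $\epsilon$ is unrestricted. A design is *unconfounded* if $\epsilon\perp(A,Z)$.

The *first stage* is the law of $A$ given $Z$. Set

$$w_a=Q(A=a\mid Z=1)-Q(A=a\mid Z=0),\qquad\text{so that }\sum_a w_a=0 .$$

**Assumption 2.1** (Strict relevance; Loh, 2019). For every non-empty proper subset $J\subset[K]$, we have $\sum_{a\in J}w_a\ne0$.

This excludes finitely many hyperplanes of first stages. It cannot be dropped. If it fails for $J$, then in an unconfounded design all rewards in $J$ can be shifted by any amount without violating independence.

We suppress the context variable. Finitely many contexts are handled by applying the results within each context and taking a union bound.

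### 2.3 Certified Offline IV Bandit

The suboptimality of an action is $\operatorname{subopt}_h(a)=\max_b h_b-h_a$. It is 1-Lipschitz in $h$. A learner returns an action $\hat\pi$ and a *certificate* $\hat U$. It is *$\zeta$-valid* if

$$\Pr\big(\operatorname{subopt}_{h_0}(\hat\pi)\le\hat U\big)\ge1-\zeta$$

in every model satisfying Assumption 2.1.

### 2.4 Mean and Independence Restrictions

Two-stage IV regression imposes only $\sum_a w_a(h_0-h)_a=0$ on a candidate $h$. For $K\ge3$ the solutions contain a line, along which every action has unbounded suboptimality.

To use independence, define

$$G_a(t)=\mathbb E[e^{it\epsilon}\mathbf 1\{A=a\}\mid Z=1]-\mathbb E[e^{it\epsilon}\mathbf 1\{A=a\}\mid Z=0],$$

$$\Psi(x,t)=\sum_aG_a(t)e^{itx_a},\qquad d(x)=\|\Psi(x,\cdot)\|_\gamma .$$

Each $G_a$ is bounded and continuous, with $G_a(0)=w_a$ and $\sum_aG_a=0$. The residual $R-h(A)$ is independent of $Z$ exactly when $d(h_0-h)=0$. Hence the identified set is

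$$\mathcal I=h_0-X,\qquad X=\{x\in\mathcal H:d(x)=0\}.$$

We call $Q$ *point-identifying* if $X=\{0\}$. With unlimited data, the best guarantee for a single action is

$$U^*=\min_a\max_{h\in\mathcal I}\operatorname{subopt}_h(a).$$

It is zero under point identification.

## 3 Policy Learning from Independence

We first determine how large the identified set can be. We then give an algorithm, express its rate through an exponent of the design, and study that exponent. All proofs are in Appendix A.

### 3.1 The Identified Set

**Theorem 3.1** (Size of the identified set). Under Assumption 2.1, $|X|\le(K-1)!$. For every first stage satisfying that assumption, some design with bounded noise has $|X|=(K-1)!$.

The upper bound follows Loh's argument, with one equation fewer and an added step that removes the moment conditions. The main new point is attainment, which comes from rearranging intervals. No further condition on the first stage can reduce the worst-case ambiguity.

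### 3.2 The Algorithm

Let $N_z$ be the number of observations with $Z=z$.

> **Algorithm 1: Certified policy learning**
>
> **Input:** observations $(Z_j,A_j,R_j)_{j\le N}$ and a level $\zeta\in(0,1/2)$.
>
> 1. Put $\omega_j=(2Z_j-1)/N_{Z_j}$ and $e_j(h)=R_j-h(A_j)$. Define
> $$\hat d(h)^2=\sum_{j,l}\omega_j\omega_l\exp\!\big(-(e_j(h)-e_l(h))^2/2\big).$$
> 2. Set $\tau=\sqrt K\,\big(1+\sqrt{2\ln(2/\zeta)}\big)\big(N_0^{-1/2}+N_1^{-1/2}\big)$.
> 3. Set $\hat{\mathcal I}=\{h\in\mathcal H:\hat d(h)\le\tau\}$. If this set is empty or $N_0N_1=0$, use $\hat{\mathcal I}=\mathcal H$.
>
> **Output:** an action $\hat\pi$ minimising $\sup_{h\in\hat{\mathcal I}}\operatorname{subopt}_h(a)$, and the minimum value $\hat U$.

The statistic $\hat d$ is the maximum mean discrepancy [Gretton et al., 2012] between the residuals in the two arms. The accuracy of the algorithm depends on how fast $d$ grows away from $X$.

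**Lemma 3.2** (The exponent). Under Assumption 2.1, there is a smallest number $\kappa=\kappa(Q)$ for which some $C,d_0>0$ satisfy

$$\operatorname{dist}(x,X)^{\kappa}\le C\,d(x)\qquad\text{whenever }d(x)\le d_0 .$$

This number is rational and at least one.

### 3.3 Suboptimality Bounds

Let $\mathcal M_N(Q)$ consist of the models that have the same law of $Z$ as $Q$, and whose observable law is within Hellinger distance $N^{-1/2}$ of $P_{Q,h}$ for some $h\in\mathcal H$. These are the models whose data resemble data from $Q$ at sample size $N$. Constants below depend only on $Q$.

**Theorem 3.3** (Upper bound). Algorithm 1 is $\zeta$-valid for every $N$. Suppose that $Q$ satisfies Assumption 2.1 and $N\ge C\ln(2/\zeta)$. Then, for every $h_0$, with probability at least $1-2\zeta$,

$$\operatorname{subopt}_{h_0}(\hat\pi)\le\hat U\le U^*+C\left(\frac{\ln(2/\zeta)}N\right)^{1/(2\kappa(Q))}.$$

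If $Q$ is point-identifying, the same bound holds without the term $U^*$ in every model of $\mathcal M_N(Q)$.

The algorithm does not need to know $\kappa$. For the lower bound we require smooth noise. Call $Q$ *regular* if each non-zero measure $Q(\epsilon\in\cdot\,,A=a\mid Z=z)$ has a positive smooth density $p_{z,a}$ with

$$\int\frac{\sup_{|u|\le1}|p_{z,a}^{(j)}(e+u)|^2}{\inf_{|u|\le1}p_{z,a}(e+u)}\,de<\infty\qquad\text{for all }j\ge0 .$$

Finite Gaussian mixtures, logistic densities and Student densities satisfy this condition.

**Theorem 3.4** (Lower bound). Let $Q$ be regular and point-identifying, and let it satisfy Assumption 2.1. There is $c>0$ such that the following hold for all large $N$.

(a) Every learner has suboptimality at least $cN^{-1/(2\kappa(Q))}$, with probability at least $0.45$, in some model of $\mathcal M_N(Q)$.

(b) There is $h\in\mathcal H$, depending on $N$, such that every $\zeta$-valid learner has $\hat U\ge cN^{-1/(2\kappa(Q))}$ with probability at least $0.9-2\zeta$ under $P_{Q,h}$.

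In part (b) the data come from $Q$ itself. In particular, they may be exactly unconfounded.

### 3.4 The Value of the Exponent

Order the actions, and let $S_k$ be the sum of the first $k$ weights $w_a$. The sums $S_1,\dots,S_{K-1}$ are non-zero by Assumption 2.1. Define the *alternation number*

$$\rho(w)=1+\max_{\text{orderings}}\#\{1\le k\le K-2:\ S_kS_{k+1}<0\}.$$

**Theorem 3.5** (Unconfounded data). Every unconfounded design satisfying Assumption 2.1 is point-identifying and has

$$\kappa(Q)=\rho(w).$$

With regular noise, the optimal certified suboptimality is therefore of order $N^{-1/(2\rho(w))}$.

For $K\ge3$, two weights share a sign. Placing them first and last gives $S_1S_{K-1}<0$, so $\rho(w)\ge2$. The rate is thus $N^{-1/4}$ or slower. With Gaussian noise, a learner who is told that the data are unconfounded obtains $N^{-1/2}$ from sample means.

Confounding can move the exponent in either direction, but only within a range that is polynomial in $K$.

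**Theorem 3.6** (Arbitrary confounding). Consider designs satisfying Assumption 2.1.

(a) Every such design has $\kappa(Q)\le1+\binom{K-1}2$.

(b) For every $K\ge3$, some regular point-identifying design has $\kappa(Q)\ge2K-4$.

(c) Fix a first stage with positive probabilities. There are regular point-identifying designs with this first stage and $\kappa(Q)=1$, arbitrarily close in total variation to the unconfounded design with standard Gaussian noise.

By (a), the excess $\hat U-U^*$ is at most of order $N^{-1/(K^2-3K+4)}$ for every design. The exponent is at most quadratic even though the number of solutions can be factorial. In (c), the constant in the $N^{-1/2}$ bound deteriorates as the confounding vanishes.

## 4 Examples

The table applies Theorem 3.5 to unconfounded data with five actions.

| $w$, up to scale | An optimal ordering | Partial sums | $\rho(w)$ | Rate |
|---|---|---|---|---|
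| $(1,1,1,1,-4)$ | $1,-4,1,1,1$ | $1,-3,-2,-1$ | 2 | $N^{-1/4}$ |
| $(2,2,2,-1,-5)$ | $-1,2,-5,2,2$ | $-1,1,-4,-2$ | 3 | $N^{-1/6}$ |
| $(2,2,2,-3,-3)$ | $2,-3,2,-3,2$ | $2,-1,1,-2$ | 4 | $N^{-1/8}$ |

The last two rows have the same signs and different rates. In the second row, three sign changes would require both negative steps to exceed $2$ in magnitude.

**One Default Action.** Suppose that $K\ge3$ and the instrument lowers the probability of only one action. The walk has a single downward step, so $\rho(w)=2$. The rate is $N^{-1/4}$ however many actions there are.

**The Slowest First Stages.** Choose alternating partial sums in general position. This gives an open set of first stages with rate $N^{-1/(2K-2)}$.

**Testing for Confounding.** For a regular unconfounded design, the proof of Theorem 3.4 constructs a second IV model whose sample law is within total variation $0.1$ of the unconfounded one. The two reward vectors differ by order $N^{-1/(2\rho(w))}$. Passing a test of exogeneity therefore cannot exclude a bias of that size.

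## 5 Conclusion

An independent binary instrument determines $K$ rewards up to at most $(K-1)!$ alternatives, and it does so at a polynomial rate under any confounding. On unconfounded data, the optimal exponent is the alternation number of the first stage.

We have not determined the largest exponent over all confounded designs when $K\ge5$. It lies between $2K-4$ and $1+\binom{K-1}2$. We also leave open continuous contexts and efficient computation, since Algorithm 1 requires non-convex optimisation.

## References

- J. Bochnak and J.-J. Risler. Sur les exposants de Łojasiewicz. *Comment. Math. Helv.*, 1975.
- D. Brown and M. Wegkamp. Weighted minimum mean-square distance from independence estimation. *Econometrica*, 2002.
- W. Brownawell and D. Masser. Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.*, 1986.
- A. Chattopadhyay, B. Grenet, P. Koiran, N. Portier and Y. Strozecki. Factoring bivariate lacunary polynomials without heights. *ISSAC*, 2013.
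- C. Davis. Extrema of a polynomial. *Amer. Math. Monthly*, 1957.
- F. Dunker, J.-P. Florens, T. Hohage, J. Johannes and E. Mammen. Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *J. Econometrics*, 2014.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 2012.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- H. Hironaka. Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*, 1973.
- N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 2016.
- J. Hruza, P. Morzywołek, J. Zeitler, S. Bhatt and M. Sachs. Partial identification learning with categorical treatments for individualized treatment rules. arXiv:2608.19853, 2026.
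- S. Lin and V. Syrgkanis. Policy improvement with terrible but valid instruments. arXiv:2611.38506, 2026.
- I. Loh. Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231, 2019.
- A. Poirier. Efficient estimation in models with independence restrictions. *J. Econometrics*, 2017.
- H. Pu and B. Zhang. Estimating optimal treatment rules with an instrumental variable: a partial identification learning approach. *JRSS B*, 2021.
- A. Rotnitzky, D. Cox, M. Bottai and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 2000.
- S. Saengkyongam, L. Henckel, N. Pfister and J. Peters. Exploiting independent instruments: identification and distribution generalization. *ICML*, 2022.
- J. Sargan. Identification and lack of identification. *Econometrica*, 1983.
- D. Shao, A. Soleymani, F. Quinzan and M. Kwiatkowska. Learning decision policies with instrumental variables through double machine learning. arXiv:2405.08498, 2024.
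- Y. Zhang and Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265, 2026.

# Appendix

## A Omitted Proofs

Throughout, write $\mu_j(x)=\sum_aw_ax_a^j$. Note that $\mu_0=0$.

### A.1 The Identified Set

**Proof of Theorem 3.1.** *Upper bound.* Let $x^1,\dots,x^n\in X$ be distinct, and let $E(t)$ be the $n\times K$ matrix with entries $e^{itx^b_a}$. Then $E(t)G(t)=0$ for all real $t$.

We first replace $G$ by an analytic vector. The ring of convergent power series in $t$ is a principal ideal domain. So $E$ has a Smith form $E=B\Lambda V$, where $B$ and $V$ are analytic and invertible near zero, and the non-zero entries of $\Lambda$ are powers of $t$ in its first $r$ diagonal positions.

For small real $t\ne0$, the first $r$ coordinates of $V(t)G(t)$ vanish. By continuity, so do those of $V(0)w$. Hence

$$\tilde G(t)=V(t)^{-1}V(0)w$$

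is analytic and satisfies $\tilde G(0)=w$ and $E\tilde G=0$.

For $1\le j\le K-1$, consider the coefficient of $t^j$ in $\sum_a\tilde G_a(t)e^{itx_a}$, with $x_K=0$. It is a polynomial in $x_1,\dots,x_{K-1}$ with leading form $i^j\mu_j(x)/j!$. It vanishes at each $x^b$.

These $K-1$ polynomials have no common zero at infinity. Such a zero would be a non-constant complex vector $x$ with $\mu_0(x)=\dots=\mu_{K-1}(x)=0$. The Vandermonde system in the distinct values of $x$ would force each level set of $x$ to have total weight zero, contrary to Assumption 2.1.

A projective variety that misses a hyperplane is finite. Bézout's theorem now gives $n\le(K-1)!$.

*Attainment.* Put $S_0=0$ and $S_a=w_1+\dots+w_a$. Given $A=a$ and either value of $Z$, let $\epsilon$ be uniform on the interval with endpoints $S_{a-1}$ and $S_a$. Then

$$G_a(t)=\frac{e^{itS_a}-e^{itS_{a-1}}}{it}.$$

These terms telescope to zero, so $\epsilon\perp Z$.

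Take any ordering of the actions with $K$ last. Let $b_a$ be the sum of the weights that precede $a$, and set $x_a=b_a-S_{a-1}$. Then $x_K=0$, and

$$\Psi(x,t)=\sum_a\frac{e^{it(b_a+w_a)}-e^{itb_a}}{it}=0,$$

because the sum telescopes in the new order.

The numbers $b_a$ are distinct by Assumption 2.1, and they determine the ordering. The first action is the one with $b_a=0$, and the successor of $a$ is the action $a'$ with $b_{a'}=b_a+w_a$. We have therefore found $(K-1)!$ distinct elements of $X$. ∎

### A.2 The Exponent and Analytic Arcs

An *arc* is a non-constant real-analytic germ $s\mapsto x(s)\in\mathcal H$ with $x(0)\in X$. Associate with it the integers

$$q=\operatorname{ord}\big(x(s)-x(0)\big),\qquad m=\min_{t\in\mathbb R}\operatorname{ord}_s\Psi(x(s),t).$$

Clearly $m\ge q$. Also $m<\infty$, since $X$ is finite. The next statement contains Lemma 3.2.

**Lemma A.1.** The ratio $m/q$ attains a maximum over all arcs, and this maximum is $\kappa(Q)$.

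This is the usual description of a Łojasiewicz exponent by arcs [Bochnak and Risler, 1975]. We use the curve selection lemma [Hironaka, 1973]: if $x^0$ lies in the closure of a subanalytic set $M$, then some analytic germ has $x(0)=x^0$ and $x(s)\in M$ for small $s>0$.

**Proof.** The function

$$d(x)^2=\sum_{a,b}\int G_a(t)\overline{G_b(t)}\,e^{it(x_a-x_b)}\,d\gamma(t)\tag{1}$$

is real-analytic, because $\gamma$ has Gaussian tails. Along an arc, Taylor's theorem gives

$$\Psi(x(s),t)=s^mc(t)+O\big(|s|^{m+1}(1+|t|)^{m+1}\big),$$

where $c$ is continuous, polynomially bounded and not identically zero. Thus $d(x(s))\asymp|s|^m$, while $\operatorname{dist}(x(s),X)\asymp|s|^q$. No exponent below $m/q$ can satisfy the inequality of Lemma 3.2.

Fix $x^0\in X$. Let $M$ consist of the points of the punctured Euclidean unit ball around $x^0$ that minimise $d$ on their own sphere around $x^0$. This set is subanalytic and has $x^0$ in its closure. Choose an arc in $M$. Every $x$ near $x^0$ lies on the same sphere as some $x(s)$, so

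$$d(x)\ge d(x(s))\ge c\|x-x^0\|^{m/q}.$$

This inequality also shows that no other arc from $x^0$ has a larger ratio. Taking the maximum over the finitely many $x^0$ proves the required inequality on a neighbourhood of $X$.

It remains to bound $d$ away from zero outside that neighbourhood. By compactness, it suffices to consider sequences with $\|x^n\|\to\infty$. Pass to a subsequence on which each $x^n_a-x^n_b$ converges in $[-\infty,\infty]$. The finite limits divide $[K]$ into at least two blocks $J$.

By the Riemann–Lebesgue lemma, the terms of (1) that join different blocks tend to zero. So, for some real numbers $\bar x_a$,

$$d(x^n)^2\longrightarrow\sum_J\Big\|\sum_{a\in J}G_a(t)e^{it\bar x_a}\Big\|_\gamma^2 .$$

Each function inside a norm is continuous and equals $\sum_{a\in J}w_a\neq0$ at $t=0$. The limit is therefore positive. ∎

### A.3 Suboptimality

**Proof of Theorem 3.3.** Condition on the instruments. Validity is trivial if $N_0N_1=0$, so suppose otherwise. Each observation defines a unit vector $(\mathbf 1\{A=a\}e^{itR})_{a\le K}$ in $L^2(\gamma)^K$. Let $\hat\Gamma_z$ be the average of these vectors in arm $z$, and let $\Gamma_z$ be its expectation.

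We have $\mathbb E\|\hat\Gamma_z-\Gamma_z\|\le N_z^{-1/2}$, and changing one observation changes this norm by at most $2/N_z$. By McDiarmid's inequality, with probability at least $1-\zeta$,

$$\|\hat\Gamma_z-\Gamma_z\|\le\big(1+\sqrt{2\ln(2/\zeta)}\big)N_z^{-1/2}\qquad(z=0,1).$$

Since $\hat d(h)=\|\sum_a(\hat\Gamma_{1,a}-\hat\Gamma_{0,a})e^{-ith_a}\|_\gamma$, Cauchy–Schwarz gives

$$\sup_h|\hat d(h)-d(h_0-h)|\le\tau .\tag{2}$$

On this event $h_0\in\hat{\mathcal I}$, which proves validity.

Let $\varpi=\min_zQ(Z=z)$. If $N\ge8\ln(2/\zeta)/\varpi$, a Chernoff bound gives $N_0,N_1\ge\varpi N/2$ with probability at least $1-\zeta$. Then $\tau\le C\sqrt{\ln(2/\zeta)/N}$.

By (2), each $h\in\hat{\mathcal I}$ has $d(h_0-h)\le2\tau$. Once $2\tau\le d_0$, Lemma 3.2 places $h$ within $C\tau^{1/\kappa}$ of $\mathcal I$. Suboptimality is 1-Lipschitz, so $\hat U\le U^*+C\tau^{1/\kappa}$.

Now let $Q$ be point-identifying, and let the true observable law be within Hellinger distance $N^{-1/2}$ of $P_{Q,h^\circ}$. Its population discrepancy at any $h$ differs from $d(h^\circ-h)$ by at most $2/(\varpi\sqrt N)$. Applying (2) to the true model shows that $\hat{\mathcal I}$ contains the true reward vector, and that

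$$d(h^\circ-h)\le2\tau+\frac{2}{\varpi\sqrt N}\qquad\text{for all }h\in\hat{\mathcal I}.$$

Apply Lemma 3.2, and bound $\hat U$ using an action that is optimal for $h^\circ$. ∎

**Proof of Theorem 3.4.** Choose an arc with $x(0)=0$ and $m/q=\kappa$. Given $Z=z$, the variable $\epsilon+x_A(s)$ has density

$$f_z^s(e)=\sum_ap_{z,a}(e-x_a(s)).$$

The difference $\Delta_s=f_1^s-f_0^s$ has Fourier transform $\Psi(x(s),\cdot)$. For small $s$, its $s$-derivatives up to order $m$ are bounded by a constant multiple of

$$M(e)=\sum_{z,a}\sum_{j\le m}\sup_{|u|\le1}|p^{(j)}_{z,a}(e+u)| .$$

The function $M$ is integrable, by regularity and Cauchy–Schwarz. For $j<m$, the continuous function $\partial_s^j\Delta_s|_{s=0}$ therefore has zero Fourier transform, and so vanishes. Taylor's theorem gives $|\Delta_s|\le C|s|^mM$. Using regularity again,

$$H^2(f_0^s,f_1^s)\le\int\frac{\Delta_s^2}{f_0^s+f_1^s}\le Cs^{2m}.$$

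Let $Q^s$ be the law of $(Z,A,\epsilon+x_A(s))$. Obtain $Q'$ from it by replacing $f_1^s$ with $f_0^s$. Keep the law of $Z$ and the conditional law of $A$ given the other two coordinates. Under $Q'$ the third coordinate is independent of $Z$, so $Q'$ is a design. Moreover, $H(Q',Q^s)\le C|s|^m$. In particular, $Q'$ satisfies Assumption 2.1 for small $s$.

Set $h=x(s)/2$ and $h'=-x(s)/2$. The map $(z,a,e)\mapsto(z,a,h'_a+e)$ sends $Q^s$ to $P_{Q,h}$ and sends $Q'$ to $P_{Q',h'}$. Take $s=c_0N^{-1/(2m)}$, with $c_0$ small enough that

$$H(P_{Q,h},P_{Q',h'})\le0.1\,N^{-1/2}.$$

Both models lie in $\mathcal M_N(Q)$. Since $H^2$ is subadditive over products, their sample laws are within total variation $0.1$.

Every action satisfies

$$\operatorname{subopt}_h(a)+\operatorname{subopt}_{h'}(a)=\|x(s)\|/2\asymp N^{-1/(2\kappa)} .$$

Thus at least one of these two terms is at least $\|x(s)\|/4$ at $a=\hat\pi$. The probabilities of the corresponding events, each under its own model, sum to at least $0.9$. This proves (a).

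For a valid learner, $\hat U$ bounds both terms with probability at least $0.9-2\zeta$ under $P_{Q,h}$. This proves (b). ∎

### A.4 Unconfounded Data

**Lemma A.2.** Let $r\ge1$. There is a non-constant $v\in\mathbb R^K$ with $\mu_1(v)=\dots=\mu_{r-1}(v)=0$ if and only if $r\le\rho(w)$.

The existence part uses a continuation argument of the kind familiar from polynomials with prescribed critical values [Davis, 1957].

**Proof.** The case $r=1$ is trivial, so let $r\ge2$. Define the compactly supported step function $S(u)=\sum_{a:v_a\le u}w_a$. Integration by parts gives

$$\mu_j(v)=-j\int u^{j-1}S(u)\,du .$$

The equations therefore say that $S$ is orthogonal to all polynomials of degree at most $r-2$. We use the following fact.

> $(\ast)$ A non-zero, compactly supported step function with this orthogonality changes sign at least $r-1$ times.

Otherwise, a polynomial with one root at each sign change would have degree at most $r-2$ and a non-zero integral against the function.

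*Necessity.* If $v$ is non-constant, then $S\neq0$ by Assumption 2.1. Its non-zero values form a subsequence of the partial sums for an ordering that sorts $v$. By $(\ast)$, $r\le\rho(w)$.

*Sufficiency.* Choose an ordering and positions $1\le k_1<\dots<k_r\le K-1$ at which the partial sums $\sigma_l=S_{k_l}$ alternate in sign. We seek knots $0=u_0<\dots<u_r=1$ such that the function with height $\sigma_l$ on $[u_{l-1},u_l)$ has the required orthogonality.

Let $\Sigma$ be the open orthant of $\mathbb R^r$ containing $\sigma$. Let $\Sigma'\subseteq\Sigma$ be the set of height vectors for which such knots exist.

- *$\Sigma'$ is non-empty.* For any fixed knots, orthogonality imposes $r-1$ homogeneous linear equations on $r$ heights. By $(\ast)$, a non-zero solution alternates strictly. Either it or its negative lies in $\Sigma$.
- *$\Sigma'$ is open.* The derivative of the $j$th moment with respect to $u_l$ is $(\sigma_l-\sigma_{l+1})u_l^j$, for $0\le j\le r-2$ and $1\le l\le r-1$. This is a Vandermonde matrix with non-zero column factors, so the implicit function theorem applies.
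- *$\Sigma'$ is closed in $\Sigma$.* If heights converge in $\Sigma$, pass to a subsequence on which the knots converge. The limiting step function is non-zero and has the same orthogonality. By $(\ast)$, none of its $r$ intervals has collapsed.

Since $\Sigma$ is connected, $\Sigma'=\Sigma$. Put $k_0=0$ and $k_{r+1}=K$. For $0\le l\le r$, assign the value $u_l$ to the actions in positions $k_l+1,\dots,k_{l+1}$. The resulting vector $v$ has exactly the step function just constructed. ∎

**Proof of Theorem 3.5.** Let $\phi$ be the characteristic function of $\epsilon$, which is non-zero near $t=0$. Then

$$\Psi(x,t)=\phi(t)\sum_{j\ge1}\frac{(it)^j}{j!}\mu_j(x).\tag{3}$$

If $x\in X$, all the $\mu_j(x)$ vanish, and Lemma A.2 gives $x=0$.

Consider an arc $x(s)=s^qv+O(s^{q+1})$, with $v\in\mathcal H\setminus\{0\}$. By Lemma A.2, $\mu_j(v)\ne0$ for some $j\le\rho(w)$. The coefficient of $s^{qj}$ in the sum in (3) is a polynomial in $t$, whose $t^j$ coefficient is $i^j\mu_j(v)/j!$. It is therefore non-zero at some small $t$. This gives $m\le q\rho(w)$.

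Conversely, take $v$ from Lemma A.2 with $r=\rho(w)$. Subtracting $v_K$ from each coordinate preserves the equations, by the binomial theorem. The arc $x(s)=sv$ then has $q=1$ and $m\ge\rho(w)$. Lemma A.1 completes the proof. ∎

### A.5 Arbitrary Confounding

Wronskians are a classical means of bounding the order to which a sum can vanish [Brownawell and Masser, 1986; Chattopadhyay et al., 2013]. The difficulty here is that coordinates of an arc may agree to arbitrarily high order. We split the actions into two groups and cancel the contribution from within each group.

**Proof of Theorem 3.6(a).** Fix an arc. Absorb $e^{itx_a(0)}$ into $G_a(t)$, so that $x(0)=0$. Merge actions with identical series $x_a(s)$, adding their functions $G_a$. This leaves $n$ distinct series, with $2\le n\le K$:

$$x_a(s)=\alpha_as^q+O(s^{q+1}).$$

Let $J=\{a:\alpha_a=0\}$, and let $J'$ be its complement in $[n]$. The set $J$ is non-empty because the last coordinate of the arc is zero. The set $J'$ is non-empty by the definition of $q$. Assumption 2.1 and continuity give $\sum_{a\in J}G_a(t)\ne0$ for small $t$.

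Let $y$ be an indeterminate, and work in the field $\mathbb C(y)((s))$. Put $D=s\,\partial_s$ and $E_a=e^{yx_a(s)}$. For $I\subseteq[n]$ of size $k$, define

$$W_I=\det\big(E_a^{-1}D^jE_a\big)_{0\le j<k,\ a\in I}\in\mathbb C[[s]][y].$$

The entries in row $j$ have degree at most $j$ in $y$, with $y^j$ coefficient $(Dx_a)^j$. They are divisible by $y$ when $j\ge1$. The series $Dx_a$ are distinct, so

$$W_I\ne0,\qquad \deg_yW_I=\binom k2,\qquad y^{k-1}\mid W_I .\tag{4}$$

Write $o_I=\operatorname{ord}_sW_I$.

*Step 1: a lower bound on $o_{[n]}$.* Set $y=it$ for a small real $t$, avoiding the finitely many values that would change $o_{[n]}$, $o_J$ or $o_{J'}$.

For power series $f_1,\dots,f_k$, the determinant $\det(D^jf_a)$ has order at least $\sum_a\operatorname{ord}f_a$. Equality holds when the orders are distinct, since the leading coefficient is then a non-zero multiple of their Vandermonde determinant.

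By Gaussian elimination, the span of $(E_a)_{a\in J}$ has a basis with distinct orders. These orders sum to $o_J$. The series $F_J=\sum_{a\in J}G_a(t)E_a$ has order zero, so we may take it as the basis element of order zero. Similarly, choose a basis for $J'$ whose orders sum to $o_{J'}$.

The union is a basis of the span of all the $E_a$. It remains a basis when $F_J$ is replaced by

$$F_J+\sum_{a\in J'}G_a(t)E_a=\Psi(x(s),t),$$

which has order at least $m$. Hence

$$o_{[n]}\ge m+o_J+o_{J'} .\tag{5}$$

*Step 2: comparing the Wronskians.* Treat $y$ as an indeterminate again, and fix $\lambda>q$. The formula

$$\nu\Big(\sum_kc_k(s)y^k\Big)=\min_k\big(\operatorname{ord}c_k-\lambda k\big)$$

defines a Gauss valuation on the field $\mathbb F=\mathbb C((s))(y)$. Let $\mathcal O$ be its valuation ring and $\mathfrak m$ its maximal ideal.

We have $\nu(Df)\ge\nu(f)$ for polynomials in $y$, and hence for all $f\in\mathbb F$ by the quotient rule. The derivation $\delta=(ys^q)^{-1}D$ thus satisfies $\nu(\delta f)>\nu(f)$ for $f\ne0$. Consequently,

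$$\delta\mathcal O\subseteq\mathfrak m,\qquad \delta f/f\in\mathfrak m,\qquad \delta E_a/E_a\equiv q\alpha_a\pmod{\mathfrak m}.$$

By the first property, reducing coefficients is a ring homomorphism from the differential operators $\mathcal O[\delta]$ to the commutative ring $(\mathcal O/\mathfrak m)[T]$.

For each $I$, we construct a monic operator $L_I\in\mathcal O[\delta]$ of order $|I|$. It annihilates $E_a$ for $a\in I$ and reduces to $\prod_{a\in I}(T-q\alpha_a)$. Start with $L_\emptyset=1$. For $b\notin I$, write $L_IE_b=fE_b$ with $f\in\mathbb F$. Here $f\ne0$, since otherwise $L_I$ would give a linear relation among the rows of $W_{I\cup\{b\}}$. Then

$$L_{I\cup\{b\}}=\big(\delta-\delta f/f-\delta E_b/E_b\big)L_I$$

has the required properties.

For $0\le j<n$, divide $\delta^j$ on the right by $L_J$ and by $L_{J'}$. Both divisors are monic, so both remainders have coefficients in $\mathcal O$. List these $|J|+|J'|=n$ coefficients as row $j$ of a matrix $B$. Applying the two division identities to the $E_a$, with the columns of $J$ placed first, gives

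$$(\delta^jE_a)_{j<n,\,a\in[n]}=B\begin{pmatrix}(\delta^jE_a)_{j<|J|,\,a\in J}&0\\0&(\delta^jE_a)_{j<|J'|,\,a\in J'}\end{pmatrix}.$$

The reductions of $L_J$ and $L_{J'}$ are coprime. By the Chinese remainder theorem, $B$ is invertible modulo $\mathfrak m$. Thus $\nu(\det B)=0$.

Replacing $D$ by $\delta$ multiplies a Wronskian of size $k$ by $(ys^q)^{-\binom k2}$. Taking determinants therefore gives

$$W_{[n]}=\pm(ys^q)^{|J||J'|}\det(B)\,W_JW_{J'}.$$

Since $\nu(ys^q)=q-\lambda<0$,

$$\nu(W_{[n]})\le\nu(W_J)+\nu(W_{J'}).\tag{6}$$

*Step 3: conclusion.* By (4),

$$\nu(W_{[n]})\ge o_{[n]}-\lambda\binom n2,\qquad \nu(W_I)\le o_I-\lambda(|I|-1).$$

Combining these bounds with (5) and (6),

$$m\le o_{[n]}-o_J-o_{J'}\le\lambda\left(\binom n2-n+2\right)=\lambda\left(1+\binom{n-1}2\right).$$

Let $\lambda\downarrow q$ and apply Lemma A.1. ∎

**Proof of Theorem 3.6(b).** Put $n=K-2$, and choose distinct real numbers $\beta_1,\dots,\beta_n$. Define real polynomials $P_1,\dots,P_n$ by the Vandermonde system

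$$\sum_{l=1}^nP_l(y)\beta_l^j=-\frac{2\,j!}{(2j)!}\,y^j,\qquad0\le j<n .$$

Set $P_{n+1}=P_{n+2}=1$ and $\xi(s)=(\beta_1s^2,\dots,\beta_ns^2,s,-s)$. Comparing coefficients of $s$ gives

$$\sum_aP_a(y)e^{y\xi_a(s)}=O(s^{2n}).\tag{7}$$

In particular, $\sum_aP_a=0$.

For $l\le n$ we have $P_l(0)=-2\ell_l(0)$, where $\ell_l$ is the Lagrange basis polynomial for the node $\beta_l$. For a non-empty proper $I\subset[n]$, the sum $\sum_{l\in I}\ell_l(0)$ is a rational function of $\beta$. It is not constant, because it equals one when a node in $I$ is zero, and equals zero when a node outside $I$ is zero. We may thus choose $\beta$ so that none of these sums lies in $\{0,\tfrac12,1\}$. Then $(P_a(0))_a$ has no non-empty proper subset with sum zero.

Let $\varphi$ and $\tilde\varphi$ be the centred Gaussian densities of variances one and two. For small $\eta>0$, define

$$p_{0,a}=\tilde\varphi/K,\qquad p_{1,a}=\tilde\varphi/K+\eta\,P_a(-\partial_e)\varphi .$$

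These densities are comparable to $\tilde\varphi$, and their derivatives are bounded by polynomial multiples of $\tilde\varphi$. Their sums over $a$ agree. They therefore define a regular design. It has $G_a(t)=\eta P_a(it)e^{-t^2/2}$ and satisfies Assumption 2.1.

Distinct exponentials are linearly independent over the polynomials. So, if $x\in X$, the $P_a$ sum to zero on each level set of $x$. Evaluating at zero shows that $x$ is constant, and hence $X=\{0\}$.

By (7), the arc $x_a(s)=\xi_a(s)-\xi_K(s)$ has $q=1$ and $m\ge2K-4$. Lemma A.1 completes the proof. ∎

**Proof of Theorem 3.6(c).** Let $F(a\mid z)$ be the first stage. For $a<K$, let $\varphi_a$ be Gaussian densities with mean one and distinct variances below one. Set $p_{0,a}=F(a\mid0)\varphi$ for all $a$, and

$$p_{1,a}=F(a\mid1)\varphi+\eta(\varphi_a-\varphi)\quad(a<K),\qquad p_{1,K}=F(K\mid1)\varphi-\eta\sum_{a<K}(\varphi_a-\varphi).$$

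The ratios $\varphi_a/\varphi$ are bounded. For small $\eta>0$, this is therefore a regular design with the given first stage. It tends to the unconfounded design as $\eta\to0$. With hats denoting Fourier transforms,

$$\Psi(x,t)=\sum_{a<K}G_a(t)(e^{itx_a}-1),\qquad G_a=(w_a-\eta)\hat\varphi+\eta\hat\varphi_a\quad(a<K).$$

Suppose that $x\neq0$. Among the indices with $x_a\ne0$, take the one for which $\varphi_a$ has the smallest variance. As $t\to\infty$,

$$\Psi(x,t)/\hat\varphi_a(t)=\eta(e^{itx_a}-1)+o(1).$$

The right side does not tend to zero, so $X=\{0\}$.

The same comparison of decay rates shows that $G_1,\dots,G_{K-1}$ are linearly independent. Along an arc $x(s)=s^qv+O(s^{q+1})$, the coefficient of $s^q$ in $\Psi$ is $it\sum_{a<K}v_aG_a(t)$, which is not identically zero. Hence $m=q$ for every arc, and $\kappa=1$. ∎
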